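# Fatou extensions for rational stochastic languages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $K\subseteq L$ be subfields of $\mathbb R$. We determine when $L^+$ is a Fatou extension of $K^+$: when every distribution on words which has its values in $K$, and is generated by a probabilistic automaton over $L$, is also generated by a probabilistic automaton over $K$. This holds if and only if $K$ is algebraically closed in $L$ and the map of Brauer groups $\mathrm{Br}(F)\to\mathrm{Br}(FL)$ is injective for every finite real extension $F$ of $K$. For an individual automaton, we show that it is undecidable whether irrational parameters can be avoided. Finally, we answer the questions of Denis and Esposito on recognizing probabilistic residual automata: it is undecidable whether a probabilistic automaton is one, and whether it is equivalent to one.

## 1 Introduction

An algorithm which infers a distribution on words must describe its hypothesis with numbers taken from some set fixed in advance. If the hypothesis is a probabilistic automaton (PA) or a hidden Markov model, these numbers are attached to hidden transitions, whereas only the probabilities of words can be observed. Suppose that all the observable probabilities lie in a field $K$. Can the hidden parameters be chosen in $K$ too, if we may use as many states as we like?

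This is an instance of a classical problem on formal series. A semiring $S'$ is a *Fatou extension* of a subsemiring $S$ if every $S'$-rational series with values in $S$ is $S$-rational. Fliess proved that every extension of fields is a Fatou extension [Fli74], and that $\mathbb Q^+$ is a Fatou extension of $\mathbb N$ [Fli75]. Over one letter, Soittola's theorem gives the Fatou property for the nonnegative parts of real fields [Soi76]. Over two letters, Reutenauer answered a question of Eilenberg by showing that $\mathbb R^+$ is not a Fatou extension of $\mathbb Q^+$ [Reu77]. Denis and Esposito [DE06] adapted this example to stochastic languages. They also proved that the Fatou property does hold for languages generated by deterministic or residual PA. To our knowledge, no criterion has been given for a general pair of fields.

We prove that $L^+$ is a Fatou extension of $K^+$ if and only if the two following conditions hold.

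- **(B1)** Every element of $L$ which is algebraic over $K$ belongs to $K$.
- **(B2)** For every finite extension $F\subset\mathbb R$ of $K$, a central simple $F$-algebra which is split by the compositum $FL$ is already split over $F$.

In particular, $\mathbb R^+$ is a Fatou extension of $K^+$ exactly when $K$ is real closed.

Reutenauer's example comes from a failure of (B1). The second obstruction behaves differently. We give a four-state language with rational values which has a PA over a field $E$ exactly when $x^2+y^2=3$ is solvable in $E$. This language has infinitely many minimal fields of parameters, and it has a PA over a field whose only algebraic numbers are the rationals.

The main work is to prove that there is no third obstruction. The PA of a given size which generate a given language form a semialgebraic set, and such a set need not have a point over $K$. For instance, minimizing a rational labelled Markov chain can require irrational parameters [CKM+17], and factorizations of nonnegative matrices can encode arbitrary bounded algebraic sets [Shi16]. See [Liu26] for a related hardness result. Our theorem says that adding states removes every obstruction except (B1) and (B2). Neither the circle $x^2+y^2=3$ nor the sphere $x^2+y^2+z^2=7$ has a rational point. Yet a generic point of the circle allows new rational-valued languages to be generated, and a generic point of the sphere does not.

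We then study decision problems. It is undecidable whether a PA over $\mathbb Q(\sqrt3)$ with rational values is equivalent to a PA over $\mathbb Q$. Denis and Esposito asked whether the class of probabilistic residual automata (PRA) is decidable, and whether one can decide if a PA, or a multiplicity automaton, is equivalent to a PRA. The three answers are negative. Their corresponding questions on deterministic automata have positive answers, by the work of Bell and Smertnig [BS23].

Section 2 collects the facts we need on series, cones and fields. The two obstructions are constructed in Section 3. Section 4 proves that they are the only ones. The decision problems are treated in Section 5.

## 2 Preliminaries

The letters $K,L,E,F$ denote subfields of $\mathbb R$, and $K^+$ is the set of nonnegative elements of $K$.

### 2.1 Rational series and stochastic languages

We refer to [BR11] for rational series. Let $\Sigma$ be a finite alphabet and $\varepsilon$ the empty word. A series $r:\Sigma^*\to\mathbb R$ is *$S$-rational* if $r(w)=\lambda\mu(w)\gamma$, where the row $\lambda$, the column $\gamma$ and the matrix morphism $\mu$ have entries in the semiring $S$. The triple $(\lambda,\mu,\gamma)$ is a *linear representation*, or a *multiplicity automaton*. Its *state series* are the coordinates of $w\mapsto\mu(w)\gamma$. We write $\dot u r(w)=r(uw)$ and $T=\sum_{x\in\Sigma}\mu(x)$.

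Over a field, a representation of minimal dimension is *reduced*, and it is a subquotient of every other representation of the same series. An $\mathbb R$-rational series with values in $K$ has a reduced representation over $K$.

The $K^+$-rational series are closed under sum, Cauchy product, Hadamard product and restriction to a regular language. They are also closed under star and under substitution for letters, provided that the series being iterated or substituted vanish at $\varepsilon$.

A *stochastic language* is a nonnegative series of sum 1. A *PA over $E$* is a trimmed automaton over $E^+$ such that $\lambda\mathbf 1=1$ and $\gamma+T\mathbf 1=\mathbf 1$, where $\mathbf 1$ is the all-ones column. The next lemma allows us to disregard normalization; compare [DE06, Section 4.2].

**Lemma 1.** *Let $r\ne0$ be a nonnegative $K$-rational series. For small rational $\theta>0$ there is $c\in K$ such that $p(w)=c\,\theta^{|w|}r(w)$ is a stochastic language. For $E\supseteq K$, the series $r$ is $E^+$-rational if and only if $p$ is generated by a PA over $E$.*

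*Proof.* Take $c^{-1}=\lambda(I-\theta T)^{-1}\gamma$. Clearly $r$ is $E^+$-rational if and only if $p$ is. In a trimmed automaton for $p$ over $E^+$, the matrix $T$ has spectral radius less than 1. The sums of the state series are the entries of $(I-T)^{-1}\gamma$, so they are positive elements of $E$. Rescaling the states by these sums gives a PA. ∎

### 2.2 Polyhedral cones

A *$K$-module* is a finite-dimensional $K$-vector space with an endomorphism $\mu(x)$ for each letter $x$. When speaking of cones, we extend scalars to $\mathbb R$ without changing the name of the space. We then call *$K$-points* and *$K$-subspaces* the points and subspaces defined over $K$. The smallest $K$-subspace containing a set $X$ is denoted by $\langle X\rangle_K$.

A *$K$-cone* is the set of nonnegative real combinations of finitely many $K$-points. It is *pointed* if it contains no line, and *proper* if it is pointed and has an interior point. It is *invariant* if every $\mu(x)$ maps it into itself. A proper cone is *strictly invariant* if every $\mu(x)$ maps its nonzero points into its interior.

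Faces, duals, sums and intersections of $K$-cones are $K$-cones, as are their images and inverse images under maps defined over $K$. The $K$-points of a $K$-cone are dense in it, and they are $K^+$-combinations of its generators. In particular:

> (∗) A $K$-valued series which is a nonnegative real combination of $K^+$-rational series is $K^+$-rational.

We write $\operatorname{ri}G$ for the relative interior of $G$. A point of a cone $Q$ lies in the relative interior of the smallest face which contains it. A face of $Q$ which meets $\operatorname{ri}G$, for a convex set $G\subseteq Q$, contains $G$.

Let $P$ be a pointed polyhedral cone and $g$ a linear map with $gP\subseteq P$. The *face map* $\hat g$ sends a face $G$ to the smallest face containing $gG$. We have $\widehat{gg'}=\hat g\circ\hat g'$. Moreover, $\hat g=\hat g'$ if and only if $g-\eta g'$ and $g'-\eta g$ preserve $P$ for some $\eta>0$.

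The following criterion goes back to Heller [Hel65].

**Lemma 2.** *Let $(\lambda,\mu,\gamma)$ be a representation of $r$ over $E$. If there is an invariant $E$-cone $P$ which contains $\gamma$ and on which $\lambda\ge0$, then $r$ is $E^+$-rational. If the representation is reduced, the converse holds, and $P$ is proper.*

*Proof.* Writing $\gamma$ and the images of the generators of $P$ as $E^+$-combinations of these generators gives a representation over $E^+$.

Conversely, let $(\lambda',\mu',\gamma')$ be a representation over $E^+$. Identify each vector $v$ with the series $w\mapsto\lambda\mu(w)v$, which is possible by reducedness. Let $P$ consist of the vectors whose series has the form $w\mapsto\lambda'\mu'(w)v'$ with $v'\geq0$. This is an invariant $E$-cone. It contains the spanning set $\{\mu(w)\gamma\}$, and its elements are nonnegative series. ∎

We use the Perron–Frobenius theorem in two forms [BP94]. The spectral radius of an irreducible nonnegative matrix is a simple root of its characteristic polynomial. The same holds for a map with a strictly invariant cone, and the corresponding eigenvector can be taken in the interior of the cone.

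### 2.3 Fields and specializations

We refer to [GS06] for central simple algebras. Such an algebra $B$ over $F$ is *split* by an extension $E$ if $B\otimes_FE$ is a matrix algebra over $E$. Thus (B2) says that the maps $\mathrm{Br}(F)\to\mathrm{Br}(FL)$ are injective. Under (B1), irreducible polynomials over $K$ remain irreducible over $L$, and $F\otimes_KL\cong FL$ for every finite extension $F$ of $K$.

Let $A\subseteq L$ be a finitely generated $K$-algebra. A *specialization* is a $K$-algebra morphism $t:A\to\mathbb R$. We apply it to vectors coordinatewise, and we always take $A$ large enough to contain the finitely many numbers under discussion. The inclusion $t_0$ is a specialization. Polynomial identities over $K$ are preserved by every $t$. Finitely many strict inequalities are preserved when $t$ is close enough to $t_0$.

**Lemma 3.** *Assume (B1), and let $X\subset A^n$ be finite. Every neighbourhood of $t_0$ contains a finite set $\Theta\ni t_0$ such that the sets $t(X)$, $t\in\Theta$, together span $\langle X\rangle_K$.*

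*Proof.* By (B1), in characteristic zero, $A\otimes_K\mathbb R$ is a domain. It defines an irreducible variety whose real points are the specializations. The singular locus lies in the zero set of a nonzero element of $A$, so $t_0$ is nonsingular. Every real neighbourhood of $t_0$ is therefore Zariski dense [BCR98]. Consequently, elements $a_i\in A$ which are independent over $K$ give functions $t\mapsto t(a_i)$ which are independent over $\mathbb R$ on that neighbourhood.

Write $v\in X$ as $\sum a_iu_i$, with such $a_i$ and with $u_i\in K^n$. The vectors $t(v)$ span the same space as the $u_i$, and this space is $\langle v\rangle_K$. ∎

## 3 Two obstructions to the Fatou property

We need a sufficient condition for $E^+$-rationality. Its proof fits a rational cone around a dominant direction, an idea also used by Lind [Lin84].

**Lemma 4.** *Let $Y$ be an $E$-module which decomposes over $\mathbb R$ as $\mathbb R^n\oplus Y'$. Suppose that each letter $x$ acts on $\mathbb R^n$ by a matrix $A_x$ with entries at least 1, and that all letters act on $Y'$ with operator norm less than 1, for some norm. Let*
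$$r(w)=c\operatorname{tr}A_w+g(w),$$
*where $c>0$ and $g$ is a real combination of matrix coefficients of $Y'$. If $r$ has its values in $E^+$, then it is $E^+$-rational.*

*Proof.* Every letter maps the nonzero points of
$$C=\{(z,y):\|y\|\le\min_iz_i\}$$
into the interior of $C$. By compactness there is an $E$-cone $R\subseteq C$ containing all the $\mu(x)C$. It is invariant. By Lemma 2, if $\lambda\geq0$ on $C$ and $\gamma\in R$, then $w\mapsto\lambda\mu(w)\gamma$ is a nonnegative real combination of $E^+$-rational series.

Write $g(w)=\sum_{k=1}^s\lambda_k\mu(w)\gamma_k$, with $s\geq1$, $\gamma_k\in Y'$ and $\|\lambda_k\|\le1$. If $(e_i)$ is the standard basis of $\mathbb R^n$, then
$$r(w)=\sum_{i,k}(e_i^{\mathsf T},\lambda_k)\,\mu(w)\Big(\frac cs e_i,\frac1n\gamma_k\Big).$$
The forms $(e_i^{\mathsf T},\lambda_k)$ are nonnegative on $C$. For large $m$, every word $v$ of length $m$ maps the vectors on the right into $R$. By (∗), each series $w\mapsto r(wv)$ is $E^+$-rational. Multiplying it on the right by $v$, summing over $v$, and adding a nonnegative polynomial for the shorter words gives $r$. ∎

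### 3.1 Algebraic numbers

**Proposition 1.** *Let $F$ be a finite extension of $K$. There is a $K$-valued stochastic language over two letters which, for $E\supseteq K$, is generated by a PA over $E$ if and only if $F\subseteq E$.*

*Proof.* We may assume $d=[F:K]>1$. Let $\sigma$ range over the $K$-embeddings of $F$ into $\mathbb C$ other than the inclusion. Since $F$ is dense in $F\otimes_K\mathbb R$, there is $\pi\in F$ with $\pi>1>|\sigma\pi|$ for all $\sigma$. In particular $F=K(\pi)$. Put $\alpha_a=\pi$ and $\alpha_b=\eta/\pi$, where $\eta>0$ is rational and less than every $|\sigma\pi|$. Then $\alpha_b<|\sigma\alpha_b|<1$. Extend $\alpha$ multiplicatively to words and define
$$r(w)=\operatorname{Tr}_{F/K}(\alpha_w)+d=\alpha_w+\Big(d+\sum_\sigma\sigma\alpha_w\Big).$$

The first summand is $F^+$-rational. So is the second, by Lemma 4 with $n=1$ and $A_x=1$. Here $Y'$ comes from the factor $F'$ in the decomposition $F\otimes_KF=F\times F'$.

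Conversely, let $P$ be the cone generated by the state series of an automaton for $r$ over $E^+$. It is an $E$-cone of nonnegative series, and it contains all the $\dot ur$. Being closed, it contains the series $v(w)=\alpha_w=\lim_m\pi^{-m}r(a^mw)$.

The real span of the series $w\mapsto\operatorname{Tr}_{F/K}(c\alpha_w)$, $c\in F$, is a $K$-subspace. It equals $\mathbb Rv\oplus Z$, where $Z$ consists of the real-valued combinations of the series $\sigma\alpha_w$.

Suppose that $v$ is not $E$-valued. As $v(\varepsilon)=1$, the space $\langle v\rangle_E$ has dimension at least 2, so it contains a nonzero $z\in Z$. The smallest face of $P$ containing $v$ spans an $E$-subspace. Hence $v\pm\delta z\in P$ for some $\delta>0$, and $z(ub^m)=O(\alpha_b^m)$ for every word $u$. But $z(ub^m)$ is a combination of exponentials in $m$ whose bases have modulus greater than $\alpha_b$. It must vanish identically, so $z=0$, a contradiction. Thus $\pi\in E$, and Lemma 1 concludes. ∎

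### 3.2 Central simple algebras

In representation theory, an eigenvalue of multiplicity one forces the Schur index to be 1. For automata with nonnegative parameters, the Perron–Frobenius theorem supplies such an eigenvalue.

**Proposition 2.** *Let $F$ be a finite extension of $K$, and let $B$ be a central simple $F$-algebra split by $\mathbb R$. There is a $K$-valued stochastic language over two letters which, for $E\supseteq K$, is generated by a PA over $E$ if and only if $EF$ splits $B$.*

*Proof.* Write $B\otimes_K\mathbb R=M_n(\mathbb R)\times B'$, where the first factor corresponds to the inclusion of $F$ in $\mathbb R$. Fix a submultiplicative norm on $B'$.

A product of complex matrix algebras has two generators. So the pairs which generate $B\otimes_K\mathbb R$ form a nonempty Zariski open set. Since $B$ is dense in $B\otimes_K\mathbb R$, we can choose generators $\beta_a,\beta_b$ of the $K$-algebra $B$ whose components $A_a,A_b\in M_n(\mathbb R)$ have entries greater than 1 and whose components in $B'$ are as small as we wish. With $\operatorname{Trd}$ denoting the reduced trace, put
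$$r(w)=\operatorname{Tr}_{F/K}\operatorname{Trd}(\beta_w)=\operatorname{tr}A_w+g(w).$$
The term $g(w)$ is a linear form in the $B'$-component of $\beta_w$. We arrange that the $B'$-components of the letters have norm less than $1/2$, and that $|g(w)|\le1$ for $w\ne\varepsilon$. Then $r\ge0$.

Let $m$ be the index of $B\otimes_FEF$, which is a direct factor of $B\otimes_KE$. Let $S$ be its simple module. Then $S$ has dimension $nm$ over $EF$, and $S\otimes_E\mathbb R$ is the direct sum of $m$ copies of $\mathbb R^n$ and a $B'$-module.

Suppose that $m=1$. Let $Y$ be the direct sum of $S$ and the other factors of $B\otimes_KE$. Over $\mathbb R$ we have $Y=\mathbb R^n\oplus Y'$, where $Y'$ is a faithful $B'$-module. Thus $g$ is a combination of matrix coefficients of $Y'$. If $|\cdot|$ is any norm on $Y'$, the letters are contractions for the norm $\sup_{\|\beta\|\le1}|\beta y|$. By Lemma 4, $r$ is $E^+$-rational.

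Conversely, suppose that $r$ has a trimmed automaton over $E^+$. The spectral radius of its matrix $T$ is the exponential growth rate of $\sum_{|w|=k}r(w)$. This is the spectral radius $\rho$ of $A_a+A_b$.

The $\beta_w$ span $B$, and the trace form is nondegenerate. So the regular module $B\otimes_KE$ is a reduced representation of $r$, and $S$ is a composition factor of the automaton. Order the strongly connected components so that the automaton is block triangular. By the Jordan–Hölder theorem, $S$ is a composition factor of one diagonal block. On this block, $T$ has the eigenvalue $\rho$ with multiplicity at least $m$. It is also irreducible, nonnegative and of spectral radius at most $\rho$. Hence $m=1$. Lemma 1 concludes. ∎

**Example 1.** Let
$$A_a=\begin{pmatrix}2+\sqrt3&\sqrt3\\ \sqrt3&2-\sqrt3\end{pmatrix},\qquad A_b=\begin{pmatrix}2-\sqrt3&\sqrt3\\ \sqrt3&2+\sqrt3\end{pmatrix},\qquad p_0(w)=\frac{\operatorname{tr}A_w}{16\cdot8^{|w|}}.$$
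The eigenvalues of $A_a+A_b$ are $4\pm2\sqrt3$, from which one computes that $p_0$ has sum 1. The matrices $i=(A_a-A_b)/2$ and $j=(A_a+A_b)/2-2I$ anticommute and have square $3I$. So $A_a$ and $A_b$ generate the quaternion algebra $(3,3)$ over $\mathbb Q$, and $p_0$ has rational values.

The proof above, applied to $4A_a$ and $4A_b$, shows that *$p_0$ has a PA over $E$ if and only if $x^2+y^2=3$ has a solution in $E$.*

The only completions of $\mathbb Q$ over which this conic has no point are $\mathbb Q_2$ and $\mathbb Q_3$. By the Hasse–Minkowski theorem, for squarefree $d>1$, the language $p_0$ has a PA over $\mathbb Q(\sqrt d)$ exactly when
$$d\not\equiv1\pmod 8\quad\text{and}\quad d\not\equiv1\pmod3.$$
It also has a PA over $\mathbb Q(\tau,\sqrt{3-\tau^2})$, for transcendental $\tau\in(0,1)$, although this field contains no irrational algebraic number.

## 4 Descent from $L^+$ to $K^+$

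In Subsections 4.1 to 4.3 we assume (B1) and (B2). By Lemma 2, our task is to pass from an invariant $L$-cone to an invariant $K$-cone. We first treat the case where all nonempty words have the same face map. We then reduce the general case to this one by an induction on face maps.

### 4.1 Strictly invariant cones

Condition (B2) is used only in the next lemma.

**Lemma 5.** *Let $V$ be a $K$-module, and let $N\neq0$ be a subquotient of $V\otimes_KL$ with a strictly invariant $L$-cone $D$. There are a $K$-module $M\ne0$, a strictly invariant $\mathbb R$-cone $C\subset M$, and a morphism of real modules $\phi:M\to N$ such that $\phi(C\setminus0)\subseteq D\setminus0$.*

*Proof.* Let $\rho$ be the spectral radius of $T$ on $N$. It is a simple eigenvalue, with an eigenvector in the interior of $D$.

*Construction of $M$.* In this part $N$ is an $L$-space. Let $\mathcal A$ be the $K$-algebra generated by the actions of the letters on $N$. It is finite-dimensional, being a quotient of a subalgebra of $\operatorname{End}V$.

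Let $\chi$ be the minimal polynomial of $\rho$ over $K$. It is irreducible over $L$, and it divides the characteristic polynomial of $T$ on $N$ exactly once. By Bézout's identity, the projection $e$ onto the $\chi$-primary component of $N$ lies in $K[T]$. The space $eN$ has dimension $\deg\chi$ and is simple under $L[T]$.

The algebra $\mathcal B=e\mathcal Ae$ acts faithfully on $eN$. If $\mathcal I$ is a nonzero ideal of $\mathcal B$, then $\mathcal I\,eN$ is a nonzero $T$-stable $L$-subspace, so it equals $eN$. A product of nonzero ideals is therefore nonzero. As $\mathcal B$ is finite-dimensional, it is simple. Let $F$ be its centre.

The endomorphisms of the simple $\mathcal B\otimes_KL$-module $eN$ commute with $T$. They thus form a subring of $L[T]e\cong L(\rho)\subset\mathbb R$. This subring contains $F$, so we may regard $F$ as a subfield of $\mathbb R$. Since the subring is commutative, Wedderburn's theorem shows that $\mathcal B\otimes_KL=\mathcal B\otimes_FFL$ is split. By (B2), $\mathcal B\cong M_k(F)$ for some $k$, and
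$$\deg\chi=\dim_LeN=k[F:K].$$

Choose a primitive idempotent $e'\in\mathcal B$ and a nonzero $y\in e'N$. Let $M$ be the $K$-module $\mathcal Ay$, and let $\phi:M\otimes_KL\to N$ be induced by the inclusion. The space $eM=\mathcal Be'y$ has dimension $k[F:K]=\deg\chi$ over $K$. Hence *$\rho$ is a simple eigenvalue of $T$ on $M$*. Moreover, $\phi$ maps $eM\otimes_KL$ isomorphically onto $eN$. After extending scalars to $\mathbb R$, we can therefore choose $m_0\in M$ with $Tm_0=\rho m_0$ and $\phi(m_0)\in\operatorname{int}D$.

*Construction of $C$.* Let $s_1,\dots,s_l$ be forms over $L$ which generate the dual cone of $D$, and put $f=(s_i\circ\phi)_i:M\to\mathbb R^l$. By strict invariance, each $s_i\circ\mu(x)$ is interior to the dual cone. So there are matrices $c_x$ over $L$, with positive entries, such that
$$f\circ\mu(x)=c_xf.$$
Write $f_t$ for the specialization of $f$ by $t$. For $t$ near $t_0$, the entries of $t(c_x)$ and of $f_t(m_0)$ are positive. The map $f$ kills no nonzero $K$-point of $M$. By Lemma 3, there is a finite set $\Theta\ni t_0$ of such specializations with $\bigcap_{t\in\Theta}\ker f_t=0$. Define
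$$C=\{m:f_t(m)\ge0\text{ for all }t\in\Theta\}.$$
This cone is pointed and has $m_0$ in its interior.

The positive matrix $\sum_xt(c_x)$ has the positive eigenvector $f_t(m_0)$, with eigenvalue $\rho$. It therefore has a positive left eigenvector $\ell_t$ with the same eigenvalue. The form $\ell_tf_t$ is a left $\rho$-eigenvector of $T$ on $M$, and it is positive at $m_0$. Since $\rho$ is simple, all the $\ell_tf_t$ are positive multiples of one another.

Let $m\in C\setminus0$. Then $\ell_tf_t(m)>0$ for some $t\in\Theta$, hence for all of them. So every $f_t(m)$ is nonzero, and every $f_t(\mu(x)m)=t(c_x)f_t(m)$ has positive entries. This proves strict invariance. The case $t=t_0$ gives $\phi(m)\in D\setminus0$. ∎

### 4.2 Cones on which all words have the same face map

Let $H$ be a $K$-cone in a $K$-module. We denote by $\mathcal R(H)$ the union of the invariant $K$-cones contained in $H$. The sum of two such cones is another one. Hence $\mathcal R(H)$ is convex, and each of its finite subsets lies in a single invariant $K$-cone inside $H$.

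**Lemma 6.**

1. *If $v\in H$ and $\mu(x)v\in\mathcal R(H)$ for every letter $x$, then $v\in\mathcal R(H)$.*
2. *Let $R_0\subseteq H$ be an invariant $K$-cone, and let $Q=R_0+\operatorname{cone}(q_1,\dots,q_m)$ span a $K$-subspace. If every $\mu(x)q_i$ lies in $R_0$ or in $H\cap\operatorname{ri}Q$, then every $\mu(x)q_i$ lies in $\mathcal R(H)$.*

*Proof.* 1. Let $R\subseteq H$ be an invariant $K$-cone containing the $\mu(x)v$. The $K$-cone $H\cap\bigcap_x\mu(x)^{-1}R$ contains $v$ and $R$, and is mapped into $R$. So it is invariant.

2. A point of $H\cap\operatorname{ri}Q$ lies in a small simplex contained in $Q$ whose vertices are $K$-points. It thus lies in a $K$-cone contained in $H\cap Q$. Let $R$ be the sum of $R_0$ and such cones for the $\mu(x)q_i\notin R_0$. Then $\mu(x)R\subseteq\mu(x)Q\subseteq R\subseteq H$. ∎

**Proposition 3.** *Let $G$ be a pointed invariant $L$-cone in a $K$-module $V$. Suppose that all the $\mu(w)$, $w\neq\varepsilon$, have the same face map on $G$. For every $K$-cone $H\supseteq G$, there is an invariant $K$-cone $R$ with $G\subseteq R\subseteq H$.*

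*Proof.* We show that $G\subseteq\mathcal R(H)$, by induction on $\dim G$. We may assume that $G\neq0$ and that the alphabet is not empty.

The space $\langle G\rangle_K$ is invariant, so we may assume $V=\langle G\rangle_K$. Then $\operatorname{ri}G\subseteq\operatorname{int}H$. Indeed, a form over $K$ which is nonnegative on $G$ and vanishes at a point of $\operatorname{ri}G$ vanishes on $G$, hence on $V$.

Choose $L$-points generating the extreme rays of $G$. Call such a generator *high* if the letters map it into $\operatorname{ri}G$, and *low* otherwise. The common face map is idempotent, so a low generator is mapped into an invariant face different from $G$. All the generators of such a face are low. Hence the cone $G^-$ of the low generators is invariant. By induction and Lemma 6(1), $G^-\subseteq\mathcal R(H)$.

**Step 1: if $\mathcal R(H)$ meets $\operatorname{ri}G$, then it contains $G$.**

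Let $R_0\subseteq H$ be an invariant $K$-cone containing $G^-$ and a point $g\in\operatorname{ri}G$. Since $R_0\cap G$ is an $L$-cone, we can take $g$ to be an $L$-point.

Let $G_t$ be generated by the specializations of the generators of $G$. Membership in $\operatorname{ri}G$ means being a combination of all the generators with positive coefficients, so it persists near $t_0$. The signs of finitely many forms over $K$ at given $L$-points persist too. Thus, for $t$ near $t_0$:

- $G_t\subseteq H$, and the specialized low generators lie in $R_0$;
- the letters map the specialized high generators into $\operatorname{ri}G_t$;
- $t(g)\in\operatorname{ri}G_t$, and $t(g)$ and $g$ lie in the relative interior of the same face of $R_0$.

By Lemma 3, choose a finite set $\Theta\ni t_0$ of such $t$ so that $Q=R_0+\sum_{t\in\Theta}G_t$ and $\sum_{t\in\Theta}G_t$ both span $V$. Consider a face of $Q$ which meets some $\operatorname{ri}G_t$. It contains $t(g)$. By the third property, it contains every $t'(g)$, and then every $G_{t'}$, for $t'\in\Theta$. So this face is $Q$, which means that $\operatorname{ri}G_t\subseteq\operatorname{ri}Q$. The two parts of Lemma 6 now give $G\subseteq\mathcal R(H)$.

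**Step 2: $\mathcal R(H)$ meets $\operatorname{ri}G$.**

This is clear if $G^-$ meets $\operatorname{ri}G$. Otherwise, the smallest face containing $G^-$ is invariant and different from $G$. Its generators are low, so it equals $G^-$.

Let $N=\operatorname{span}G/\operatorname{span}G^-$, with quotient map $y\mapsto\bar y$. Since $G^-$ is a face, the image $D$ of $G$ is a proper cone. It is strictly invariant, because the letters map $G\setminus G^-$ into $\operatorname{ri}G$. Take $M$, $C$ and $\phi$ from Lemma 5.

Let $W=\langle G^-\rangle_K$, and choose an invariant $K$-cone $R_0$ with $G^-\subseteq R_0\subseteq H\cap W$. It spans $W$. Its faces span $K$-subspaces, so $\operatorname{ri}G^-\subseteq\operatorname{ri}R_0$. In the $K$-module $M\oplus V$, define
$$\widetilde G=\{(m,y)\in C\times G:\phi(m)=\bar y\},\qquad Q=\widetilde G+(0\times R_0).$$
The cone $Q$ is generated by $0\times R_0$ and by points $q_i=(m_i,y_i)\in\widetilde G$ with $m_i\ne0$. There is at least one $q_i$. As $\phi(m_i)\ne0$, we have $y_i\notin G^-$, and so
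$$\mu(x)q_i\in\widetilde G\cap(\operatorname{int}C\times\operatorname{ri}G)\subseteq\operatorname{ri}\widetilde G.$$
A face of $Q$ containing $\mu(x)q_i$ therefore contains $\widetilde G$. It then contains $0\times G^-$, and hence $0\times R_0$. Thus $\mu(x)q_i\in\operatorname{ri}Q$.

Let $\psi:M\to V/W$ be the composition of $\phi$ with the natural map $N\to V/W$. The span of $Q$ is the submodule
$$U_\psi=\{(m,y):\psi(m)=y+W\}.$$
It need not be a $K$-subspace, so we shall move it slightly.

The module morphisms $M\to V/W$ are the solutions of a linear system over $K$. We can therefore write $\psi$ as a convex combination $\sum_jc_j(\psi+\delta_j)$ of morphisms defined over $K$, with the $\delta_j$ arbitrarily small. Fix a linear section $s:V/W\to V$ and put
$$\sigma_j(m,y)=(m,\,y+s\delta_jm).$$
This map fixes $0\times R_0$ and carries $U_\psi$ onto the invariant $K$-subspace $U_{\psi+\delta_j}$.

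The point $\sigma_j^{-1}\mu(x)\sigma_jq_i$ lies in $U_\psi$ and is close to $\mu(x)q_i$. So $\mu(x)\sigma_jq_i\in\operatorname{ri}(\sigma_jQ)$ when $\delta_j$ is small. This point also lies in $M\times H$, since $\mu(x)y_i\in\operatorname{int}H$. Apply Lemma 6(2) to $\sigma_jQ$ and $M\times H$, and project onto $V$. We obtain
$$\mu(x)(y_1+s\delta_jm_1)\in\mathcal R(H)\quad\text{for all }j.$$
Since $\sum_jc_j\delta_j=0$, averaging gives $\mu(x)y_1\in\mathcal R(H)\cap\operatorname{ri}G$. ∎

### 4.3 Arbitrary invariant cones

Fix a proper $L$-cone $P\subset\mathbb R^n$. The real matrices which preserve $P$ form a proper $L$-cone $\mathcal E$. Let $\mathcal E_K$ be the monoid of its $K$-points.

Consider a finite family $(\mu(x))_{x\in\Sigma}$ in $\mathcal E_K$. An *expansion* of a regular language $Z\subseteq\Sigma^*$ is an identity
$$\mu(w)=\sum_ih_i(w)\,g_i\qquad(w\in Z),$$
with finitely many $g_i\in\mathcal E_K$, and with nonzero $K^+$-rational series $h_i$ supported in $Z$. We call the $g_i$ the *matrices* of the expansion. The family is *expandable* if $\Sigma^*$ has an expansion.

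The closure properties of Section 2.1 give two rules.

- **(E1)** Finite languages have expansions. Expansions pass to regular subsets, finite disjoint unions and unambiguous products. For a product, the new matrices are products of the old ones.
- **(E2)** If a code $Z\subseteq\Sigma^+$ has an expansion whose matrices form an expandable family, then $Z^*$ has an expansion.

For (E2), take an expansion of the set of all words in the indices $i$, and substitute $h_i$ for each letter $i$ in its series.

**Lemma 7.** *If all the $\mu(x)$ have the same idempotent face map, the family is expandable.*

*Proof.* Let the letters act on linear forms on matrices by $\ell\mapsto\ell(\mu(x)\,\cdot\,)$. This is a $K$-module, in which the dual cone $\mathcal E^*$ is pointed and invariant. For nonempty words $w$ and $w'$, we have $\mu(w)-\eta\mu(w')\in\mathcal E$ for small $\eta>0$. So all nonempty words have the same face map on $\mathcal E^*$.

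Proposition 3 gives an invariant $K$-cone $R$ with $\mathcal E^*\subseteq R\subseteq\{\ell:\ell(I)\ge0\}$. Its dual $R^*$ is a $K$-cone which contains $I$, is contained in $\mathcal E$, and is stable under left multiplication by the $\mu(x)$. Let $g_i$ be $K$-points generating $R^*$. Writing $I$ and the $\mu(x)g_i$ as $K^+$-combinations of the $g_j$ yields the expansion. ∎

The next induction follows the pattern of the proofs of Simon's factorization forest theorem [Sim90]. There is one additional point: an expansion introduces new matrices, whose face maps have to be controlled.

**Proposition 4.** *Every finite family in $\mathcal E_K$ is expandable.*

*Proof.* Define the *size* of $g\in\mathcal E$ as the cardinality of the image of $\hat g$. The size of a product is at most that of each factor. We prove the statement for families whose members have size at most $k$, by induction on $k$. For $k=0$ the family is empty.

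Write $\hat w$ for the face map of $\mu(w)$. Call a nonempty word *smooth* if its matrix has size $k$. If $xy$ is smooth, then $\hat x$ maps the image of $\hat y$ bijectively onto the image of $\hat x$. So a word of length at least 2 is smooth exactly when all its factors of length 2 are.

**Step 1: if the set of smooth words has an expansion, the family is expandable.**

Let $Z$ consist of the nonempty words which are not smooth, but whose proper nonempty prefixes are all smooth. This is a prefix code. Every word is uniquely the product of a word of $Z^*$ and a smooth or empty word.

A word of $Z$ is either a letter of size less than $k$, or has the form $uxy$, where $u$ is smooth or empty and $xy$ has size less than $k$. By (E1), $Z$ has an expansion whose matrices have size less than $k$. The induction hypothesis, (E2) and (E1) prove the claim.

**Step 2: if all the members of size $k$ have the same idempotent face map, the family is expandable.**

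The smooth words are then the nonempty words in these members. Apply Lemma 7 and Step 1.

**Step 3: the set of smooth words always has an expansion.**

Consider the finite graph whose vertices are the triples $(\widehat{ux},x,y)$, where $x$ and $y$ are letters and $uxy$ is smooth. Whenever $yz$ is smooth, draw an edge labelled $y$ from $(s,x,y)$ to $(s\circ\hat y,y,z)$. A path is determined by its label and its endpoints.

For a set $S$ of vertices, let $Z^S_{pq}$ be the set of labels of the nonempty paths from $p$ to $q$ with intermediate vertices in $S$. We prove the following assertion by induction on $|S|$.

> If $p=(\cdot,\cdot,y)$ and $q=(\cdot,x,\cdot)$, then $Z^S_{pq}$ has an expansion whose matrices lie in $\mu(y)\mathcal E\cap\mathcal E\mu(x)$.

If $S=\emptyset$, the language is empty or consists of the letter $y=x$. For a vertex $v\notin S$, we have the unambiguous decomposition
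$$Z^{S\cup\{v\}}_{pq}=Z^S_{pq}\ \cup\ Z^S_{pv}\,(Z^S_{vv})^*\,Z^S_{vq},$$
in which $Z^S_{vv}$ is a code. By (E1) and (E2), it suffices to show that the matrices of the expansion of $Z^S_{vv}$ form an expandable family. They have size at most $k$. We check the hypothesis of Step 2.

Let $v=(s,x,y)$, and let $X$ be the image of $\hat y$. Since $xy$ is smooth, each nonempty fibre of $\hat x$ contains exactly one element of $X$. Let $e$ be the idempotent map which sends a face to the element of $X$ in its fibre.

Every $z\in Z^S_{vv}$ begins with $y$ and satisfies $s\circ\hat z=s$. The map $s$ is injective on $X$, because $s\circ\hat y$ has $k$ values. Hence $\hat z$ fixes $X$ pointwise.

Now let $g$ be a matrix of the expansion which has size $k$. As $g\in\mu(y)\mathcal E\cap\mathcal E\mu(x)$, the map $\hat g$ has image $X$ and has the same fibres as $\hat x$. In particular, it permutes $X$. The matrix $g$ has a positive coefficient in the expansion of some $\mu(z)$. Therefore
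$$\hat g(G)\subseteq\hat z(G)=G\qquad\text{for all }G\in X.$$
A permutation of a finite set of faces with this property is the identity. So $\hat g=e$, and the assertion is proved.

Finally, let $S$ be the set of all vertices. The smooth words of length at least 3 form the disjoint union of the languages $x_1Z^S_{pq}\,y$, where $p=(\hat x_1,x_1,x_2)$ and $q=(\cdot,\cdot,y)$. Step 3 follows from (E1), and the proposition from Step 1. ∎

### 4.4 Characterization of the Fatou extensions

**Theorem 1.** *For subfields $K\subseteq L$ of $\mathbb R$, the following are equivalent.*

1. *$L^+$ is a Fatou extension of $K^+$.*
2. *Every $K$-valued stochastic language over two letters which is generated by a PA over $L$ is generated by a PA over $K$.*
3. *Conditions (B1) and (B2) hold.*

*Proof.* Lemma 1 gives $1\Rightarrow2$. Propositions 1 and 2 give $2\Rightarrow3$; note that an algebra split by $FL$ is split by $\mathbb R$.

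Assume 3, and let $r\neq0$ be an $L^+$-rational series with values in $K$. Take a reduced representation $(\lambda,\mu,\gamma)$ of $r$ over $K$. By Lemma 2, there is a proper invariant $L$-cone $P$ which contains $\gamma$ and on which $\lambda\ge0$. By Proposition 4,
$$r(w)=\sum_i(\lambda g_i\gamma)\,h_i(w),$$
where the $h_i$ are $K^+$-rational and the $g_i$ lie in $\mathcal E_K$. Each $\lambda g_i\gamma$ belongs to $K^+$, so $r$ is $K^+$-rational. ∎

**Corollary 1.** *If $L\neq K$ is algebraic over $K$, then $L^+$ is not a Fatou extension of $K^+$. The semiring $\mathbb R^+$ is a Fatou extension of $K^+$ if and only if $K$ is real closed.*

*Proof.* The first claim follows from (B1). For $L=\mathbb R$, condition (B1) says that $K$ is real closed. Then $F=K$ in (B2), and the only nontrivial Brauer class is that of Hamilton's quaternions, which $\mathbb R$ does not split. ∎

**Example 2.** Let $\tau_1,\tau_2\in(0,1)$ be algebraically independent, and let
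$$L=\mathbb Q\Big(\tau_1,\tau_2,\sqrt{7-\tau_1^2-\tau_2^2}\Big).$$
This is the function field of the smooth quadric $X:x^2+y^2+z^2=7w^2$, so (B1) holds. For every real number field $F$ there is an exact sequence [GS06, Section 5.4]
$$\operatorname{Pic}X_F\to(\operatorname{Pic}X_{\bar F})^{\operatorname{Gal}(\bar F/F)}\to\mathrm{Br}(F)\to\mathrm{Br}(FL).$$
The field of definition of each ruling of $X$ is $F(\sqrt{-7})\ne F$, so the Galois group exchanges the two rulings. The invariant classes are thus the multiples of the hyperplane class. The first map is onto, and (B2) holds.

Hence $L^+$ is a Fatou extension of $\mathbb Q^+$. This cannot be proved by substituting rational numbers for the three generators of $L$, since $X$ has no rational point.

## 5 Decision problems

### 5.1 Elimination of irrational parameters is undecidable

Let $\varphi,\psi:\Delta^*\to\{1,2\}^*$ be nonerasing morphisms. It is undecidable whether they agree on some nonempty word; this is Post's correspondence problem. It is also undecidable whether they agree on some infinite word [Ruo85].

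We use the customary numerical encoding of these problems, as in [BC03]. Let $X(u)$ and $Y(u)$ be the numbers written $0.\varphi(u)$ and $0.\psi(u)$ in base 4. They lie in $[0,2/3]$, and they are equal only if $\varphi(u)=\psi(u)$, whether $u$ is finite or infinite. The relation
$$X(uv)=X(u)+4^{-|\varphi(u)|}X(v)$$
gives an automaton over $\mathbb Q^+$ with state series $X$ and $1-X$. The same holds for $Y$. Polynomials in $X$ and $Y$ are understood pointwise.

**Theorem 2.** *It is undecidable whether a PA over $\mathbb Q(\sqrt3)$ with rational values is equivalent to a PA over $\mathbb Q$.*

*Proof.* Let $h=(X-Y)^2$. By compactness, $\inf_{\Delta^+}h=0$ if and only if $\varphi$ and $\psi$ agree on an infinite word. The series $1-h=(1-X+Y)(1-Y+X)$ is effectively $\mathbb Q^+$-rational.

Take new letters $\#,a,b,c$. Let $p_0$ be the language of Example 1, and let $J$ be the characteristic series of $\{a,b\}^*$. Using Cauchy products, define
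$$U=\sum_{u\in\Delta^+}u\#,\qquad N=\sum_{u\in\Delta^+}(1-h(u))\,u\#,\qquad g=U^+N^*,\qquad r=g\,c\,p_0+U^*c\,J.$$
The series $r$ has rational values, and we can construct an automaton for it over $\mathbb Q(\sqrt3)^+$. By Lemma 1, it suffices to show that $r$ is $\mathbb Q^+$-rational exactly when $\inf h>0$. Note that
$$g(u_1\#\cdots u_m\#)=\sum_{i=1}^m\ \prod_{j>i}(1-h(u_j)).$$

*Suppose that $\inf h=0$.* Then $g$ is unbounded, so $p_0$ is a limit of series $v\mapsto r(wcv)/g(w)$. If $r$ had an automaton over $\mathbb Q^+$, then $p_0$ would lie in the cone of its state series. By (∗), $p_0$ would be $\mathbb Q^+$-rational, contrary to Example 1.

*Suppose that $h\ge2/C$ on $\Delta^+$, for an integer $C>0$.* We first show that the restriction of $Ch-1$ to $\Delta^+$ is $\mathbb Q^+$-rational. For a word $u$ of length $m\ge1$, the number $Ch(uv)-1$ is a polynomial of degree 2 in $X(v)$ and $Y(v)$. Its constant term is at least 1, and its other coefficients are $O(C4^{-m})$.

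For each monomial $M$ in $X$ and $Y$, both $M$ and $1-M$ are $\mathbb Q^+$-rational; for example, $1-XY=(1-X)+X(1-Y)$. When $m$ is large, our polynomial is a $\mathbb Q^+$-combination of such series. Summing over $u$ and adding the shorter words proves the claim.

It follows that
$$CU^*-g=\Big(C+U^*\sum_{u\in\Delta^+}(Ch(u)-1)\,u\#\Big)N^*$$
is $\mathbb Q^+$-rational. The equality holds because both sides satisfy $g'(\varepsilon)=C$ and $g'(wu\#)=(1-h(u))g'(w)+Ch(u)-1$, for $w\in(\Delta^+\#)^*$.

Moreover, $Cp_0+J$ is $\mathbb Q^+$-rational by Lemma 4 with $n=1$, since the matrices $A_x/8$ of Example 1 are Euclidean contractions. Hence so is
$$Cr=g\,c\,(Cp_0+J)+(CU^*-g)\,c\,J.\qquad∎$$

### 5.2 Probabilistic residual automata

The *residuals* of a stochastic language $p$ are the nonzero series $\dot up$, normalized to have sum 1. A *PRA* is a PA whose state series are all residuals of the language it generates. A language has a PRA if and only if the cone generated by its residuals is finitely generated. For rational-valued languages, it does not matter whether we work over $\mathbb Q^+$ or over $\mathbb R^+$ [DE06, Sections 3.4 and 4.3].

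**Theorem 3.** *Given a PA over $\mathbb Q$, it is undecidable*

1. *whether it is a PRA;*
2. *whether it is equivalent to a PRA.*

*Proof.* 1. Take disjoint trimmed automata $A_X$ and $A_Y$ over $\mathbb Q^+$ for the series $X$ and $Y$. Multiply all their transitions by the same small rational number, so that all sums converge. Add states $s,q_X,q_Y,q_0,q_f$. The only initial state is now $s$, and the only terminal state is $q_f$. Using new letters, add the following transitions, of weight 1 unless another weight is given:

- from $s$, on $c$, into both $A_X$ and $A_Y$, with their former initial weights;
- from $A_X$ to $q_X$ and from $A_Y$ to $q_Y$, on $\#$, with their former terminal weights;
- to $q_f$, from $q_X$ on $a$, from $q_Y$ on $b$, and from $q_0$ on both $a$ and $b$;
- from $s$, on $d$, to both $q_0$ and $q_X$;
- from $s$ to each state $q\notin\{s,q_0\}$, on a letter used nowhere else.

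Rescale this trimmed automaton into a PA. Every state other than $q_0$ carries a residual. The series of $q_0$ is $(a+b)/2$. It is the residual of a word $w$ exactly when $w=cu\#$ with $X(u)=Y(u)\neq0$. So the PA is a PRA if and only if Post's problem has a solution.

2. It is undecidable whether a $\mathbb Q$-rational series $f$ takes a negative value [SS78]. We may assume that $f$ is not $\mathbb R^+$-rational. Indeed, with new letters $a,b,c$, we can add to $f$ the series
$$\sum_{w\in\{a,b\}^*}(|w|_a-|w|_b)^2\,cw,$$
which makes its support nonregular, as in [DE06, Section 3.1].

Take a reduced representation $(\lambda,\mu,\gamma)$ of $f$, and add a letter $\#$ with $\mu(\#)=\gamma\lambda$. Let $\mathcal C$ be the convex cone generated by all the rows $\lambda\mu(w)$. If $f$ takes a negative value, then $-\lambda\in\mathcal C$, so $\mathcal C$ is the whole space. If $f\ge0$, then $\gamma$ is nonnegative on $\mathcal C$. In that case $\mathcal C$ is not finitely generated, by the transposed form of Lemma 2.

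Choose a rational simplex $S$ of rows which contains $\lambda$ and has 0 in its interior. Choose rational $\theta,\eta>0$ such that $\theta S\mu(x)\subseteq S/2$ for every letter $x$, and $1+\eta z\gamma>0$ for every $z\in S$. Put
$$z_w=\theta^{|w|}\lambda\mu(w),\qquad r(w)=1+\eta z_w\gamma.$$
Applying the transposed Lemma 2 to the cone over $\{1\}\times S$, and then Lemma 1, we construct a PA over $\mathbb Q$ for a normalization $p$ of $r$.

The linear map which sends $(\alpha,z)$ to the series $w\mapsto\alpha+\eta\theta^{|w|}z\mu(w)\gamma$ is injective, because the second term tends to 0 and the representation is reduced. It sends $(1,z_u)$ to $\dot ur$. So $p$ has a PRA if and only if the convex hull of the $z_u$ is a polytope.

If this hull is a polytope, then $\mathcal C$ is finitely generated, so $f$ takes a negative value. Conversely, if $f$ takes a negative value, then $\mathcal C$ is the whole space, and the hull of finitely many $z_u$ has 0 in its interior. Since $z_u\to0$, it contains all but finitely many $z_u$. The full hull is then a polytope. ∎

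A PA is a multiplicity automaton, so part 2 also answers the question for multiplicity automata.

## 6 Conclusion

We have determined the extensions of real fields which enlarge the class of $K$-valued languages generated by probabilistic automata. Only two features of an extension matter: the algebraic numbers it adds, and the central simple algebras it splits.

For grammatical inference, this separates PA from the models whose states are tied to residuals. Multiplicity automata and PRA for a rational-valued language can always be written over $\mathbb Q$. For a PA, there may be no smallest field of parameters, and no algorithm can tell whether $\mathbb Q$ is sufficient.

Two questions remain open. Our descent gives no bound on the number of states of the resulting automaton, and we do not know how large the increase must be. We also do not know whether (B1) and (B2) remain sufficient for series on trees, where transitions are multilinear.
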